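\documentclass[12pt]{article}

\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gd}{\gamma_{\mathrm{dyn}}}
\newcommand{\gs}{\gamma_{\mathrm{stat}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{$H_\infty$ Synthesis on Self-dual Cones\\ and the Price of Positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study H-infinity state feedback when the closed loop must leave a cone invariant. First, we consider monotone plants on self-dual cones whose constraints are generated by linear feedback laws. Under stabilizability and nondegeneracy assumptions, the best gain over all admissible inputs, even with preview of the disturbance, is the value of a steady-state problem and is approached by static linear feedback. Next, we consider positively stabilizable flow networks with any Metzler state matrix, a nonnegative disturbance matrix and a quadratic cost on levels and flows. We give a formula for the best gain compatible with nonnegative levels, and approach it by controllers in which each actuator measures a single level. Finally, for stable networks, we show that positivity costs nothing if and only if it costs nothing in steady state, and we determine its worst-case cost over all actuator networks exactly.
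\end{abstract}

\section{Introduction} \label{sec:intro}
The performance of a stable positive system can be read off from its steady states. In particular, its $H_\infty$ norm equals its static gain and is certified by a diagonal storage function \cite{rantzer,tanaka}. The static gain property was extended to symmetric cones in \cite{shen}. Vladu \cite{vladu} extended it to all self-dual cones, and showed that a gain bound is equivalent to a pair of conic inequalities. Positivity also helps in synthesis: if the closed loop is required to be positive, static gains with a prescribed sparsity pattern can be optimized by convex programming \cite{briat,rantzer,tanaka}.

Such a design is only known to be optimal among the static gains that make the closed loop positive. Rantzer, Lidstr\"om and Pates \cite{rlp} asked how restrictive closed-loop positivity is in $H_\infty$ control, and the concern is raised again in the conclusions of \cite{vladu}. Previous answers exhibit special plants for which nothing is lost. For $\dot x=Ax+Bu+w$ with output $(x,u)$, the gain $B^TA^{-T}$ is optimal when $A$ is symmetric and Hurwitz, and it gives a positive closed loop when $A$ is diagonal and $-BB^T$ is Metzler \cite{lr}. Further closed-form solutions appear in \cite{bpr}. In \cite{vr}, the same gain is shown to be optimal, decentralized and closed-loop positive for a class of nonsymmetric plants. These results are sufficient conditions built around one formula for the gain.

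In this paper, we carry the static gain property over from analysis to synthesis, and we answer the above question for flow networks. By a flow network we mean a plant with Metzler state matrix, nonnegative disturbance matrix and output $(x,u)$, in which each actuator moves content between two nodes or between a node and the environment. There are three main results.
\begin{enumerate}
\item[a)] Consider a monotone plant on self-dual cones, subject to a conic constraint on state and input that is generated by linear gains. Under stabilizability and nondegeneracy assumptions, one steady-state problem gives the optimal gain both over static linear feedback and over all admissible inputs. Memory, nonlinearity and preview bring no improvement. For constraints with nonempty compact fibers, generation by linear gains is also necessary for this principle (Theorem~\ref{thm:cone}).
\item[b)] For every positively stabilizable flow network, the best gain over all inputs that keep the state nonnegative is given by an explicit Rayleigh-type quotient. It is approached by static gains in which each actuator measures only the node it draws from (Theorem~\ref{thm:net}).
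\item[c)] For stable flow networks, this value equals the unconstrained $H_\infty$ optimum if and only if it equals the unconstrained steady-state bound. When the actuators connect all nodes, this is a sign test on an eigenvector (Theorem~\ref{thm:free}). We also find the supremum of the ratio of the two optima over all actuator networks (Theorem~\ref{thm:price}). It equals one only for diagonal $A$, and its sharp bound is $\sqrt n$ when the $n$ row sums of $A$ are nonpositive.
\end{enumerate}
We also decide, for general plants with a polyhedral self-dual state cone, when a given cone-preserving gain is optimal among all stabilizing gains (Theorem~\ref{thm:global}).

The main observation is that the two conic inequalities of \cite{vladu} arise as the optimality conditions of a steady-state game in which the disturbance moves first. The way we read a feedback law off an optimal steady state is borrowed from the linear programming approach to Markov decision problems \cite{manne}. Optimal control on cones with linear costs is studied in \cite{pr}.

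Section~\ref{sec:prel} collects background, Section~\ref{sec:results} states the results and Section~\ref{sec:ex} gives examples. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} contains closing comments.

\section{Preliminaries} \label{sec:prel}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_2$ for the norm of $L_2[0,\infty)$ and $\rho$ for the spectral radius. The relations $\ge$, $>$ and the positive part $v_+$ are entrywise, and $\one$ is the vector of ones. Without a subscript, $\succeq$ and $\succ$ refer to definiteness of symmetric matrices. A matrix is Metzler if its off-diagonal entries are nonnegative.

A cone $K$ is proper if it is closed, convex and pointed and has nonempty interior. We write $x\succeq_K0$ for $x\in K$, and $x\succ_K0$ for interior points. The cone is self-dual if $K=\{y: y^Tx\ge0\text{ for all }x\in K\}$. If a matrix maps one self-dual cone into another, its transpose maps the second into the first. A matrix $T$ preserves $K$ if $TK\subseteq K$. A matrix $A$ is cross-positive on a self-dual cone $K$ if $y^TAx\ge0$ for all $x,y\in K$ with $y^Tx=0$. In that case $A^T$ is cross-positive as well.

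\begin{lemma}[\cite{st,sv}] \label{lem:cross}
Let $A$ be cross-positive on a self-dual proper cone $K$. Then $e^{At}$ preserves $K$ for $t\ge0$, and the following are equivalent: $A$ is Hurwitz; $A\xi\prec_K0$ for some $\xi\succ_K0$; $-A^{-1}$ exists and preserves $K$. If $K$ is polyhedral, then $A+\lambda I$ preserves $K$ for all large $\lambda$.
\end{lemma}

The next facts are part of Perron--Frobenius theory.

\begin{lemma}[\cite{bp}] \label{lem:pf}
Let $M$ be symmetric and Metzler. If $My\le0$ for some $y>0$, then $M\preceq0$, and if $My<0$, then $M\prec0$. If $M\preceq0$ is irreducible, its kernel is trivial or spanned by a positive vector.
\end{lemma}

Throughout, the plant is
\begin{equation} \label{eq:sys}
\dot x=Ax+Bu+Ew,\qquad z=Cx+Du,\qquad x(0)=0,
\end{equation}
with state $x\in\R^n$, control $u\in\R^m$ and disturbance $w$. For a gain $F\in\R^{m\times n}$, put
\[
A_F=A+BF,\qquad C_F=C+DF,\qquad G_F(s)=C_F(sI-A_F)^{-1}E.
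\]
The gain is stabilizing if $A_F$ is Hurwitz. For a stabilizable plant, the unconstrained optimum and the unconstrained steady-state bound are
\[
\gamma_*=\inf_{F\text{ stabilizing}}\|G_F\|_\infty,\qquad
\gamma_0=\max_{|w|=1}\ \min_{Ax+Bu+Ew=0}|Cx+Du|.
\]
Evaluation at zero frequency gives $\gamma_0\le\gamma_*$. Dynamic linear state feedback does not improve on $\gamma_*$ \cite{kpr}. The bounded real lemma and a completion of squares give the following standard result.

\begin{lemma}[{\cite[Section 7.5.1]{boyd}}] \label{lem:ric}
Let $z=(x,u)$, and for symmetric $X$ put
\[
M_\gamma(X)=AX+XA^T+X^2-BB^T+\gamma^{-2}EE^T.
\]
Then $\gamma_*<\gamma$ if and only if $M_\gamma(X)\prec0$ for some $X\succ0$. For any such $X$, the gain $F=-B^TX^{-1}$ is stabilizing and $\|G_F\|_\infty<\gamma$.
\end{lemma}

\section{Results} \label{sec:results}
Subsection~\ref{sub:cone} treats general self-dual cones. Subsection~\ref{sub:net} solves the positive synthesis problem for flow networks, and Subsection~\ref{sub:price} compares its value with $\gamma_*$. All proofs are deferred to Section~\ref{sec:proofs}.

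\subsection{Synthesis on Self-dual Cones} \label{sub:cone}
Let $K_w,K_x,K_z$ be self-dual proper cones in the disturbance, state and output spaces, with $EK_w\subseteq K_x$. A gain $F$ is \emph{cone-preserving} if $A_F$ is cross-positive on $K_x$ and $C_FK_x\subseteq K_z$.

\begin{definition} \label{def:S}
A constraint cone is a closed convex cone $S\subseteq K_x\times\R^m$. Its set of gains is
\[
\mathcal F(S)=\{F:(x,Fx)\in S\text{ for all }x\in K_x\}.
\]
\begin{enumerate}
\item[(i)] $S$ is linearly generated if every $(x,u)\in S$ with $x\succ_{K_x}0$ satisfies $u=Fx$ for some $F\in\mathcal F(S)$.
\item[(ii)] The plant is monotone on $S$ if every $(x,u)\in S$ satisfies $Cx+Du\in K_z$, and $y^T(Ax+Bu)\ge0$ for all $y\in K_x$ with $y^Tx=0$.
\item[(iii)] The plant is nondegenerate on $S$ if the origin is the only point of $S$ with $Ax+Bu=0$ and $Cx+Du=0$.
\end{enumerate}
\end{definition}

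If the plant is monotone on $S$, every gain in $\mathcal F(S)$ is cone-preserving. We attach two numbers to a constraint cone.
\begin{itemize}
\item $\gd(S)$ is the infimum of all $\gamma$ such that, for every $K_w$-valued $w\in L_2$, some $u\in L_2$ gives $x\in L_2$, $(x(t),u(t))\in S$ almost everywhere, and $\|z\|_2\le\gamma\|w\|_2$.
\item $\gs(S)$ is the infimum of all $\gamma$ such that, for every vector $w\in K_w$, some $(x,u)\in S$ satisfies $Ax+Bu+Ew=0$ and $|Cx+Du|\le\gamma|w|$.
\end{itemize}
In the first definition, $u$ may depend on the whole signal $w$ in any manner. Thus $\gd(S)$ bounds from below the gain of every stabilizing controller that respects the constraint, whether nonlinear, time-varying or noncausal.

\begin{theorem} \label{thm:cone}
Let $S$ be a constraint cone.
\begin{enumerate}
\item[(a)] Suppose that $S$ is linearly generated, that the plant is monotone and nondegenerate on $S$, and that $\mathcal F(S)$ contains a stabilizing gain. Then
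\[
\gs(S)=\gd(S)=\inf\{\|G_F\|_\infty: F\in\mathcal F(S)\text{ stabilizing}\}.
\]
\item[(b)] Suppose that $S$ is not linearly generated, and that its fibers $U(x)=\{u:(x,u)\in S\}$, $x\in K_x$, are nonempty and compact. Then there is a plant with $A$ Hurwitz, $B=0$ and $K_w=K_z=\R_+$ which is monotone and nondegenerate on $S$ and has $0=\gs(S)<\gd(S)$.
\end{enumerate}
\end{theorem}

The next result compares a cone-preserving gain with all other gains.

\begin{theorem} \label{thm:global}
Suppose that $K_x$ is polyhedral, and let $F$ be stabilizing and cone-preserving. Then $\|G_F\|_\infty=\gamma_*$ if and only if $\|G_F(0)\|=\gamma_0$.
\end{theorem}

\begin{remark}
On the nonnegative orthant, let each column of $F$ range independently over a nonempty compact convex set. The pairs $(x,Fx)$ with $x\ge0$ then form a linearly generated constraint cone. Closed-loop positivity, sparsity patterns and entrywise bounds all constrain the columns separately, so this is the setting of \cite{tanaka} with bounded gains.

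A nonpolyhedral example is the cone of second moments $\left(\begin{smallmatrix}X&Y^T\\ Y&U\end{smallmatrix}\right)\succeq0$, with state $X$ and input $(Y,U)$. For $X\succ0$ and $L=YX^{-1}$, a gain through the given point is
\[
X'\mapsto\Big(LX',\ LX'L^T+\frac{\tr X'}{\tr X}\,(U-LXL^T)\Big).
\]
\end{remark}

\begin{remark}
Theorem~\ref{thm:global} fails for the Lorentz cone $K_w=K_x=\{x\in\R^3:x_1\ge|(x_2,x_3)|\}$. Take $z=(x,u)$, $K_z=K_x\times\R_+$, $E=I$, $B=(1,0,0)^T$, and let $A$ be block diagonal with blocks $-1$ and $\left(\begin{smallmatrix}-1&1\\-1&-1\end{smallmatrix}\right)$. The gain $F=0$ is cone-preserving and gives norm one. It is optimal, because the second block is uncontrollable and has norm one. However, $AA^T+BB^T=2I$, so $\gamma_0=1/\sqrt2$.
\end{remark}

\subsection{Flow Networks} \label{sub:net}

\begin{definition}
The plant \eqref{eq:sys} is a flow network if $A$ is Metzler, $E\ge0$, $E\ne0$, $z=(x,u)$, and each column $b_e$ of $B$ has at most one positive and at most one negative entry. It is positively stabilizable if $Ax+Bu<0$ for some $x\ge0$ and some $u$.
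\end{definition}

Positive diagonal weights on $x$ and $u$ can be absorbed by scaling. Every flow network with $A$ Hurwitz is positively stabilizable.

The only constraint that we impose is that nonnegative disturbances produce nonnegative levels $x$. Thus $K_w$ and $K_x$ are orthants, $S_+=\R^n_+\times\R^m$, and the optimal positive gain is
\[
\gamma_+=\gd(S_+).
\]
The flows $u$ have no sign constraint or bound. In particular, Theorem~\ref{thm:cone} does not apply directly, since the plant is not monotone on $S_+$. Put
\[
J(y)=|(-A^Ty)_+|^2+|B^Ty|^2.
\]

\begin{theorem} \label{thm:net}
For a positively stabilizable flow network and $\gamma>0$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\gamma_+<\gamma$.
\item[(ii)] $\gs(S_+)<\gamma$.
\item[(iii)] $|E^Ty|^2<\gamma^2J(y)$ for all nonzero $y\ge0$.
\item[(iv)] There exists $y>0$ such that $A(-A^Ty)_+-BB^Ty+\gamma^{-2}EE^Ty<0$.
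\item[(v)] There exists a diagonal $X\succ0$ such that $M_\gamma(X)\prec0$.
\item[(vi)] There exists $F$ with at most one nonzero entry in each row such that $BF$ is Metzler, $A_F$ is Hurwitz and $\|G_F\|_\infty<\gamma$.
\end{enumerate}
In (vi), each actuator can be taken to measure a node on which it acts. Consequently, $\gamma_0\le\gamma_*\le\gamma_+$ and
\begin{equation} \label{eq:gplus}
\gamma_+^2=\max_{y\ge0,\ y\ne0}\ \frac{|E^Ty|^2}{|(-A^Ty)_+|^2+|B^Ty|^2}.
\end{equation}
\end{theorem}

\begin{remark}
The matrix $F^TF$ of a gain that keeps the state nonnegative may have negative entries. The results of \cite{tanaka} require a nonnegative closed-loop output matrix, so they provide no diagonal certificate for such a gain. Theorem~\ref{thm:net} shows that diagonal solutions of the synthesis inequality nevertheless match every positive design, including nonlinear and noncausal ones.
\end{remark}

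\subsection{The Price of Positivity} \label{sub:price}
We now let $A$ be Hurwitz and study the ratio $\gamma_+/\gamma_*$. Solving the least squares problem in the definition of $\gamma_0$ gives
\begin{equation} \label{eq:gzero}
\gamma_0^2=\|E^T(AA^T+BB^T)^{-1}E\|=\max_{y\ne0}\ \frac{|E^Ty|^2}{|A^Ty|^2+|B^Ty|^2}.
\end{equation}

\begin{theorem} \label{thm:free}
For a flow network with $A$ Hurwitz, the following are equivalent:
\begin{enumerate}
\item[(i)] $\gamma_+=\gamma_*$.
\item[(ii)] $\gamma_+=\gamma_0$.
\end{enumerate}
If $EE^T-BB^T$ is irreducible, as is the case when the actuators connect all nodes, they are also equivalent to:
\begin{enumerate}
\item[(iii)] The maximum in \eqref{eq:gzero} is attained at some $y$ with $A^Ty\le0$.
\end{enumerate}
\end{theorem}

For a maximizer $y$, the vector $-A^Ty$ is the optimal steady state under the worst constant disturbance $\gamma_0^{-2}E^Ty$. Condition (iii) asks that this one state be nonnegative. If it is positive, an optimal gain can be written down.

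\begin{corollary} \label{cor:gain}
Consider a flow network with $A$ Hurwitz. Suppose that $(AA^T+BB^T)y=\lambda EE^Ty$ with $\lambda>0$ and $A^Ty<0$. Put $\bar x=-A^Ty$ and $\bar u=-B^Ty$. If $\bar u_e\ne0$, the vector $b_e\bar u_e$ has exactly one negative entry, say at the node $\sigma(e)$. The feedback
\[
u_e=\frac{\bar u_e}{\bar x_{\sigma(e)}}\,x_{\sigma(e)}\quad\text{if }\bar u_e\ne0,\qquad u_e=0\quad\text{otherwise},
\]
makes $A_F$ Metzler and Hurwitz, and $\|G_F\|_\infty=\gamma_*=\lambda^{-1/2}$.
\end{corollary}

Our last result determines how large the price can be for given open-loop dynamics.

\begin{theorem} \label{thm:price}
Let $n\ge2$, let $A$ be Metzler and Hurwitz, and let $E\ge0$ be nonzero. Then
\[
\sup_B\frac{\gamma_+}{\gamma_*}=\kappa(A):=\max_{y\ge0,\ y\ne0}\ \frac{\min_{s\ge0}|(sI-A^T)y|}{|(-A^Ty)_+|},
\]
where $B$ ranges over all input matrices of flow networks, with any number of columns. Moreover:
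\begin{enumerate}
\item[(a)] $\kappa(A)=1$ if and only if $A$ is diagonal.
\item[(b)] If $A\one\le0$, then $\kappa(A)\le\sqrt n$. The constant is optimal, even for symmetric $A$.
\end{enumerate}
\end{theorem}

\begin{remark}
By part (a), the diagonal matrices treated in \cite{lr} are the only stable Metzler matrices for which positivity is free for all actuator networks. Stability cannot be dropped from Theorem~\ref{thm:free}: the scalar plant $A=B=E=1$ has $\gamma_+=\gamma_*=1$ and $\gamma_0=1/\sqrt2$.
\end{remark}

\section{Illustrative Examples} \label{sec:ex}

\subsection{Networks in Which Positivity Is Free}
The irrigation network in \cite[Section 4.1]{vladu} has $E=I$ and
\[
A=\begin{pmatrix}-1&0&0\\1&-2&0\\0&2&-4\end{pmatrix},\quad
B=\begin{pmatrix}-1&0\\1&-1\\0&1\end{pmatrix},\quad
AA^T+BB^T=\begin{pmatrix}2&-2&0\\-2&7&-5\\0&-5&21\end{pmatrix}.
\]
The smallest eigenvalue $\lambda$ of the last matrix has an eigenvector $y>0$. It satisfies $2(y_1-y_2)=\lambda y_1$ and $5(y_2-y_3)=\lambda(y_1+y_2)$. Hence
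\[
\bar x=(y_1-y_2,\ 2(y_2-y_3),\ 4y_3)>0,\qquad \bar u=(y_1-y_2,\ y_2-y_3).
\]
Corollary~\ref{cor:gain} returns $u_1=x_1$ and $u_2=x_2/2$, which is the controller of \cite{vr}.

The optimal actuator need not follow the natural flow. Take
\[
A=\begin{pmatrix}-2&0\\1&-1\end{pmatrix},\qquad B=\begin{pmatrix}-1\\1\end{pmatrix},\qquad E=I.
\]
Here $\lambda=4-\sqrt{10}$, $y=(3,\,1+\sqrt{10})$, $\bar x=(5-\sqrt{10},\,1+\sqrt{10})$ and $\bar u=2-\sqrt{10}$. The feedback $u=-\frac13(4-\sqrt{10})\,x_2$, which pumps upstream, is therefore optimal among all stabilizing gains. It differs from $B^TA^{-T}=(\frac12,-\frac12)$, which needs both levels.

\subsection{A Network in Which Positivity Is Expensive}
Let
\[
A=\begin{pmatrix}-1&0\\1&-\varepsilon\end{pmatrix},\qquad B=\begin{pmatrix}-1\\0\end{pmatrix},\qquad E=\begin{pmatrix}0\\1\end{pmatrix}.
\]
Taking $y=(0,1)$ in \eqref{eq:gplus} gives $\gamma_+\ge1/\varepsilon$, which is the open-loop gain. On the other hand, $u=x_2$ is stabilizing even for $\varepsilon=0$, so $\gamma_*$ stays bounded as $\varepsilon\to0$. This controller drains the second node by making the first level negative. Thus the condition $A\one\le0$ in Theorem~\ref{thm:price}(b) cannot be replaced by $\one^TA\le0$.

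\section{Proofs} \label{sec:proofs}
We begin with two lemmas. Parts (a) and (b) of the first are versions of \cite[Theorems 2 and 3]{vladu}. Since we also need nonstrict inequalities and part (c), we include a proof, based on a spectral radius comparison as in \cite{tlu}.

\begin{lemma} \label{lem:test}
Let $F$ be stabilizing and cone-preserving.
\begin{enumerate}
\item[(a)] $\|G_F\|_\infty=\|G_F(0)\|$.
\item[(b)] If $\xi\succ_{K_x}0$ and $y$ satisfy
\begin{equation} \label{eq:test}
A_F\xi+\gamma^{-2}EE^Ty\preceq_{K_x}0,\qquad C_F^TC_F\xi+A_F^Ty\preceq_{K_x}0,
\end{equation}
then $\|G_F\|_\infty\le\gamma$. If the first inequality is strict, then $\|G_F\|_\infty<\gamma$.
\item[(c)] If $K_x$ is polyhedral, there is $\lambda>0$ such that $\|G_F(i\omega)\|^2\le\frac{\lambda^2}{\lambda^2+\omega^2}\|G_F(0)\|^2$ for all real $\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T_\alpha$ be an integrable or summable family of matrices that preserve $K_x$, let $T=\int T_\alpha$, and let $\theta_\alpha$ be measurable complex scalars with $|\theta_\alpha|\le1$. For $\xi\succ_{K_x}0$, define a norm on $\mathbb C^n$ by
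\[
\|v\|_\xi=\min\{a\ge0:\operatorname{Re}(e^{i\phi}v)\preceq_{K_x}a\xi\text{ for all real }\phi\}.
\]
If $\|v\|_\xi\le1$, then $\operatorname{Re}(e^{i\phi}\int\theta_\alpha T_\alpha v)\preceq_{K_x}T\xi$. Hence
\begin{equation} \label{eq:dom}
T\xi\preceq_{K_x}r\xi\quad\Longrightarrow\quad\rho\Big(\int\theta_\alpha T_\alpha\Big)\le r.
\end{equation}
For $r>\rho(T)$ and $\xi_0\succ_{K_x}0$, the premise holds with $\xi=\sum_{k\ge0}r^{-k}T^k\xi_0$. Therefore $\rho(\int\theta_\alpha T_\alpha)\le\rho(T)$.

Now $\|G_F(i\omega)\|^2=\rho(W(\omega))$, where
\begin{align*}
W(\omega)&=(i\omega I-A_F)^{-1}EE^T(-i\omega I-A_F^T)^{-1}C_F^TC_F\\
&=\int_0^\infty\!\!\int_0^\infty e^{-i\omega(t-\tau)}\,e^{A_Ft}EE^Te^{A_F^T\tau}C_F^TC_F\,dt\,d\tau.
\end{align*}
By self-duality, the matrix factor in the integrand preserves $K_x$. This proves (a).

Under \eqref{eq:test}, we have $W(0)\xi\preceq_{K_x}-A_F^{-1}EE^Ty\preceq_{K_x}\gamma^2\xi$. The last inequality is strict when the first one in \eqref{eq:test} is, because an invertible matrix that preserves $K_x$ also preserves its interior. Hence (b) follows from \eqref{eq:dom}.

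For (c), choose $\lambda>0$ such that $P=A_F+\lambda I$ preserves $K_x$. Lemma~\ref{lem:cross} and \eqref{eq:dom} give $\rho(P)<\lambda$. Thus
\[
W(\omega)=\sum_{k,l\ge0}(\lambda+i\omega)^{-k-1}(\lambda-i\omega)^{-l-1}P^kEE^T(P^T)^lC_F^TC_F.
\]
Each coefficient has modulus at most $\lambda^2/(\lambda^2+\omega^2)$ times its value at $\omega=0$, so the same comparison applies.
\end{proof}

\begin{lemma} \label{lem:lower}
If the plant is nondegenerate on a constraint cone $S$, then $\gs(S)\le\gd(S)$.
\end{lemma}

\begin{proof}
By compactness of the unit sphere in $S$, there is a constant $a$ with
\begin{equation} \label{eq:coerc}
|(x,u)|\le a\big(|Ax+Bu|+|Cx+Du|\big)\qquad\text{for all }(x,u)\in S.
\end{equation}
Let $\gamma>\gd(S)$, $w_0\in K_w$ and $\varepsilon>0$. For $w(t)=e^{-\varepsilon t}w_0$, choose a trajectory as in the definition of $\gd(S)$, and put
\[
(x_\varepsilon,u_\varepsilon)=2\varepsilon\int_0^\infty e^{-\varepsilon t}(x(t),u(t))\,dt.
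\]
This point lies in $S$, since $S$ is a closed convex cone. Integration by parts and the Cauchy--Schwarz inequality give
\[
Ax_\varepsilon+Bu_\varepsilon+Ew_0=\varepsilon x_\varepsilon,\qquad
|Cx_\varepsilon+Du_\varepsilon|\le\sqrt{2\varepsilon}\,\|z\|_2\le\gamma|w_0|.
\]
By \eqref{eq:coerc}, the points $(x_\varepsilon,u_\varepsilon)$ stay bounded as $\varepsilon\to0$. Any limit point is a steady state in $S$ for $w_0$ whose output has norm at most $\gamma|w_0|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cone}]
\underline{Part (a).} A stabilizing gain in $\mathcal F(S)$ keeps $(x,u)$ in $S$ for $K_w$-valued disturbances, so $\gd(S)$ is at most the infimum in the statement. By Lemma~\ref{lem:lower}, it remains to find, for each $\gamma>\gs(S)$, a stabilizing $F\in\mathcal F(S)$ with $\|G_F\|_\infty<\gamma$.

\emph{The steady-state game.} Fix $b\succ_{K_x}0$, and for $f\in K_x$ put
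\[
V(f)=\min\{\tfrac12|Cx+Du|^2+b^Tx:\ (x,u)\in S,\ Ax+Bu+f=0\}.
\]
The problem is feasible: for a stabilizing $F_0\in\mathcal F(S)$, take $x=-A_{F_0}^{-1}f$ and $u=F_0x$. The minimum is attained by \eqref{eq:coerc}. Thus $V$ is finite and convex on $K_x$, and so it is continuous and has subgradients at interior points.

Choose $\gs(S)<\gamma_1<\gamma$. For $w\in K_w$, there is a steady state in $S$ with output norm at most $\gamma_1|w|$. By \eqref{eq:coerc}, it has norm $O(|w|)$. Adding a fixed feasible point for $f=b$ gives
\[
V(Ew+b)\le\tfrac12\gamma_1^2|w|^2+O(|w|+1).
\]
Since $Ew+b\succ_{K_x}0$, the function $V(Ew+b)-\frac12\gamma^2|w|^2$ is continuous on $K_w$. It therefore attains its maximum at some $\bar w\in K_w$. Put $\bar f=E\bar w+b$, and let $(\xi,\bar u)$ attain $V(\bar f)$.

\emph{The gain.} If $\xi$ were on the boundary of $K_x$, some nonzero $\eta\in K_x$ would satisfy $\eta^T\xi=0$. Monotonicity would give $0\le\eta^T(A\xi+B\bar u)=-\eta^T\bar f<0$. Hence $\xi\succ_{K_x}0$, and there is $F\in\mathcal F(S)$ with $F\xi=\bar u$. Since $A_F\xi=-\bar f\prec_{K_x}0$, this gain is stabilizing.

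\emph{The certificate.} The steady states produced by $F$ are feasible, so
\[
V(f)\le V_F(f):=\tfrac12|C_FA_F^{-1}f|^2-b^TA_F^{-1}f\qquad\text{for }f\in K_x,
\]
with equality at the interior point $\bar f$. A subgradient $y$ of $V$ at $\bar f$ must therefore equal $\nabla V_F(\bar f)$, that is,
\begin{equation} \label{eq:adj}
y=-A_F^{-T}(C_F^TC_F\xi+b).
\end{equation}
By self-duality, $y\in K_x$ and $w:=\gamma^{-2}E^Ty\in K_w$. The subgradient inequality and the maximality of $\bar w$ give
\[
\gamma^2w^T(w-\bar w)=y^TE(w-\bar w)\le V(Ew+b)-V(\bar f)\le\tfrac12\gamma^2(|w|^2-|\bar w|^2).
\]
This says that $|w-\bar w|^2\le0$, so $\bar w=\gamma^{-2}E^Ty$. Together with \eqref{eq:adj}, we obtain
\[
A_F\xi+\gamma^{-2}EE^Ty=-b,\qquad C_F^TC_F\xi+A_F^Ty=-b.
\]
Lemma~\ref{lem:test}(b) now gives $\|G_F\|_\infty<\gamma$.

\underline{Part (b).} Suppose that no plant as in the statement exists. We show that $S$ is linearly generated. For $d\in\R^m$, the function $h(x)=\min_{u\in U(x)}d^Tu$ is finite, convex and positively homogeneous on $K_x$. Fix $\bar x\succ_{K_x}0$ and a subgradient $g$ of $h$ at $\bar x$. Then $h(x)\ge g^Tx$ on $K_x$, with equality at $\bar x$.

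Given $f\succ_{K_x}0$, choose $\lambda>0$ with $\lambda\bar x-f\in K_x$, and consider the plant
\[
A=-\lambda I+(\lambda\bar x-f)\frac{\bar x^T}{|\bar x|^2},\qquad B=0,\qquad E=f,\qquad z=d^Tu-g^Tx.
\]
The matrix $A$ is cross-positive and $A\bar x=-f$, so it is Hurwitz. The plant is monotone on $S$. It is nondegenerate because $U(0)$, being a compact cone, is $\{0\}$. The steady state $\bar x$ shows that $\gs(S)=0$, so $\gd(S)=0$ by assumption.

The state does not depend on $u$, and $z\ge h(x)-g^Tx\ge0$. Hence the response to $w(t)=e^{-t}$ satisfies $h(x(t))=g^Tx(t)$ almost everywhere. Since $x(t)/t\to f$ as $t\to0$, we get $h(f)=g^Tf$. Thus $h$ is linear on the interior of $K_x$ for every $d$, which means that
\[
U(x+x')=U(x)+U(x')\qquad\text{for }x,x'\succ_{K_x}0.
\]

Let $\bar u$ be an exposed point of $U(\bar x)$, so that it is the unique minimizer of some $d^Tu$. For any $x\succ_{K_x}0$ and small $\varepsilon>0$, we have $U(\bar x)=\varepsilon U(x)+U(\bar x-\varepsilon x)$. Therefore $d^Tu$ has a unique minimizer on $U(x)$ as well. This minimizer is additive and positively homogeneous in $x$, so it extends to a linear map $F$ with $F\bar x=\bar u$. As $S$ is closed, $F\in\mathcal F(S)$.

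The set $\{F\bar x:F\in\mathcal F(S)\}\subseteq U(\bar x)$ is compact and convex, and contains every exposed point of $U(\bar x)$. A compact convex set is the closed convex hull of its exposed points \cite[Section 18]{rock}, so the two sets coincide.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Put $g=\|G_F(0)\|=\|G_F\|_\infty$, so that $\gamma_0\le\gamma_*\le g$. It suffices to show that $g>\gamma_0$ implies $g>\gamma_*$.

The least squares problem in the definition of $\gamma_0$ has a solution $(x,u)=(X_0w,U_0w)$ that depends linearly on $Ew$. Hence there is a matrix $\Delta$ with $-\Delta A_F^{-1}E=U_0-FX_0$. For small $t>0$, the gain $F+t\Delta$ is stabilizing, and $G_{F+t\Delta}=G_F+tH+O(t^2)$ in the $H_\infty$ norm, where
\[
H(s)=\big(C_F(sI-A_F)^{-1}B+D\big)\Delta(sI-A_F)^{-1}E.
\]
From $A_FX_0+B(U_0-FX_0)+E=0$, we get $G_F(0)+H(0)=CX_0+DU_0$. This matrix has norm $\gamma_0<g$.

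By continuity, there are $\delta,\omega_0>0$ with $\|(G_F+H)(i\omega)\|\le g-\delta$ for $|\omega|\le\omega_0$. Convexity of the norm gives $\|(G_F+tH)(i\omega)\|\le g-t\delta$ on this interval, for $0\le t\le1$. Outside it, $\|G_F(i\omega)\|$ is bounded away from $g$ by Lemma~\ref{lem:test}(c). Hence $\|G_{F+t\Delta}\|_\infty<g$ for small $t>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
The sign pattern of $B$ implies that $-BB^T$ is Metzler. Hence $M_\gamma(X)$ is Metzler for every diagonal $X\succeq0$. Moreover, $J(y)>0$ for nonzero $y\ge0$. Otherwise $A^Ty\ge0$ and $B^Ty=0$, which contradicts positive stabilizability.

\underline{(i)$\Rightarrow$(ii).} The plant is nondegenerate because $z=(x,u)$, so Lemma~\ref{lem:lower} applies.

\underline{(ii)$\Rightarrow$(iii).} Let $y\ge0$ be nonzero, and put $w=E^Ty\ge0$. If $w=0$, the claim follows from $J(y)>0$. Otherwise, choose a steady state for $w$ with $x\ge0$ and $|(x,u)|<\gamma|w|$. Then
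\[
|w|^2=-y^T(Ax+Bu)\le(-A^Ty)_+^Tx-(B^Ty)^Tu<\gamma|w|\sqrt{J(y)}.
\]

\underline{(iii)$\Rightarrow$(iv).} By (iii) and homogeneity, the function $\gamma^{-2}|E^Ty|^2-J(y)+2\,\one^Ty$ tends to $-\infty$ as $|y|\to\infty$ in the orthant. Let $y\ge0$ be a maximizer, and put
\begin{equation} \label{eq:xu}
x=(-A^Ty)_+,\qquad u=-B^Ty.
\end{equation}
The function $J$ is continuously differentiable, with $\nabla J(y)=-2(Ax+Bu)$. The first-order condition therefore gives
\[
Ax+Bu+\gamma^{-2}EE^Ty+\one\le0.
\]
If $y_i=0$, then $x_i=0$, and the $i$th entries of $Ax$, $Bu=-BB^Ty$ and $EE^Ty$ are all nonnegative. This is impossible, so $y>0$.

\underline{(iv)$\Rightarrow$(v).} Define $x,u$ by \eqref{eq:xu}, and let $X=\diag(x_i/y_i)$. Then $X(A^Ty+x)=0$, so
\begin{equation} \label{eq:My}
M_\gamma(X)y=Ax+Bu+\gamma^{-2}EE^Ty.
\end{equation}
The right-hand side is negative, so $M_\gamma(X)\prec0$ by Lemma~\ref{lem:pf}. Now replace $X$ by $X+\varepsilon I$ with $\varepsilon>0$ small.

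\underline{(iv)$\Rightarrow$(vi).} Again define $x,u$ by \eqref{eq:xu}. If $u_e\ne0$, then $y^Tb_eu_e=-u_e^2<0$. Thus $b_eu_e$ has a negative entry, and by the sign pattern it has only one. Call its index $\sigma(e)$. For $0<\delta<1$, put
\[
\xi=(1-\delta)x+\delta^2\one,\qquad F_{e,\sigma(e)}=\frac{(1-\delta)u_e}{\xi_{\sigma(e)}}\quad\text{for }u_e\ne0,
\]
and let all other entries of $F$ vanish. Then $BF$ is Metzler and $F\xi=(1-\delta)u$. Changing the signs of some outputs makes $C_F$ nonnegative, and affects neither $\|G_F\|_\infty$ nor $C_F^TC_F=I+F^TF$. We may therefore treat $F$ as cone-preserving with respect to orthants.

By (iv) and continuity, $A_F\xi+\gamma^{-2}EE^Ty<0$ for small $\delta$. In particular, $A_F$ is Hurwitz. Since $B^Ty+F\xi=-\delta u$, we also have
\begin{equation} \label{eq:second}
(C_F^TC_F\xi+A_F^Ty)_i=\xi_i+(A^Ty)_i-\frac{\delta(1-\delta)}{\xi_i}\sum_{e:\,\sigma(e)=i}u_e^2.
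\end{equation}
If $x_i>0$, this is at most $\delta^2-\delta x_i$, which is negative for small $\delta$. If $x_i=0$, then $(Ax)_i\ge0$, and (iv) forces $(Bu)_i<0$. The sum in \eqref{eq:second} is then positive while $\xi_i=\delta^2$, so \eqref{eq:second} tends to $-\infty$ as $\delta\to0$. Lemma~\ref{lem:test}(b) gives $\|G_F\|_\infty<\gamma$ for small $\delta$.

\underline{(v)$\Rightarrow$(i) and (vi)$\Rightarrow$(i).} In case (v), take $F=-B^TX^{-1}$ from Lemma~\ref{lem:ric}. In both cases $A_F$ is Metzler and Hurwitz, and $\|G_F\|_\infty<\gamma$. The input $u=Fx$ keeps $x\ge0$ whenever $w\ge0$, so $\gamma_+<\gamma$.

Finally, (vi) gives $\gamma_*\le\gamma_+$, and (iii) gives \eqref{eq:gplus}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
The implication (ii)$\Rightarrow$(i) follows from $\gamma_0\le\gamma_*\le\gamma_+$.

\underline{(i)$\Rightarrow$(ii).} The diagonal solutions in Theorem~\ref{thm:net}(v) satisfy $X_{ii}^2+2A_{ii}X_{ii}\le(BB^T)_{ii}$, so they are uniformly bounded. Letting $\gamma\downarrow\gamma_+$, we obtain a diagonal $X\succeq0$ with $M:=M_{\gamma_+}(X)\preceq0$. Put $N=A^T+X$. For symmetric $H$,
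\[
M_{\gamma_+}(X+H)=M+N^TH+HN+H^2.
\]

\emph{A dual certificate.} No symmetric $H$ satisfies both $X+H\succ0$ and $M+N^TH+HN\prec0$. Indeed, such an $H$ would give $X+tH\succ0$ and $M_{\gamma_+}(X+tH)\prec0$ for small $t>0$, and then $\gamma_*<\gamma_+$ by Lemma~\ref{lem:ric}. By the separating hyperplane theorem, there are $Y,Z\succeq0$, not both zero, with
\[
\tr\big(Y(M+N^TH+HN)\big)-\tr\big(Z(X+H)\big)\ge0\qquad\text{for all symmetric }H.
\]
The part that is linear in $H$ must vanish. Since $\tr(YM)\le0\le\tr(ZX)$, it follows that
\[
Z=NY+YN^T,\qquad MY=0,\qquad XZ=0,\qquad Y\ne0.
\]

\emph{We claim that $XNY=0$.} Fix $i$ with $X_{ii}>0$, and decompose the symmetric Metzler matrix $M$ into irreducible diagonal blocks. If $j\ne i$ and $N_{ij}=A_{ji}>0$, then $M_{ij}\ge X_{ii}A_{ji}>0$. Thus row $i$ of $N$ is supported in the block containing $i$. By Lemma~\ref{lem:pf}, the kernel of this block is trivial or spanned by a positive vector. Hence there is a real $\mu_i$ such that $(Nv)_i=\mu_iv_i$ for all $v\in\ker M$.

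The columns of $Y$ lie in $\ker M$, so row $i$ of $NY$ is $\mu_i$ times row $i$ of $Y$. From $XZ=0$ we get $0=Z_{ii}=2\mu_iY_{ii}$. Thus either $\mu_i=0$ or row $i$ of $Y$ vanishes. In both cases row $i$ of $NY$ vanishes, which proves the claim.

\emph{A common null vector.} If $Yv=0$, then $v^TZv=0$, hence $Zv=0$, and so $YN^Tv=0$. Thus $N^T$ leaves $\ker Y$ invariant, and $N$ leaves the range of $Y$ invariant. Let the columns of $Q$ be an orthonormal basis of this range, and write $NQ=QN_0$ and $Y=QY_0Q^T$ with $Y_0\succ0$. Then $Z_0=N_0Y_0+Y_0N_0^T\succeq0$, so
\[
2\tr N_0=\tr(Y_0^{-1}Z_0)\ge0.
\]
Consequently, $Nv=\mu v$ for some $\mu$ with $\operatorname{Re}\mu\ge0$ and some nonzero $v$ in the complexified range of $Y$. The claim gives $\mu Xv=0$. If $Xv=0$, then $A^Tv=\mu v$, which is impossible since $A$ is Hurwitz. Hence $\mu=0$, and there is a real $v\ne0$ with $Nv=0$ and $Mv=0$.

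Finally, $M=N^TN-AA^T-BB^T+\gamma_+^{-2}EE^T$, so
\[
(AA^T+BB^T)v=\gamma_+^{-2}EE^Tv.
\]
The quotient in \eqref{eq:gzero} equals $\gamma_+^2$ at $v$. Thus $\gamma_0\ge\gamma_+$, and (ii) holds.

For the rest of the proof, let $EE^T-BB^T$ be irreducible.

\underline{(i)$\Rightarrow$(iii).} The matrix $M$ above is now irreducible, so we may take $v>0$. This vector is a maximizer in \eqref{eq:gzero}, and $A^Tv=-Xv\le0$.

\underline{(iii)$\Rightarrow$(ii).} Put $x=-A^Ty\ge0$. Then $y=-A^{-T}x\ge0$, and stationarity in \eqref{eq:gzero} reads
\[
Ax+(\gamma_0^{-2}EE^T-BB^T)y=0.
\]
If $y_i=0$, then $x_i=0$, and all terms in row $i$ of this equation are nonnegative. Hence $y_j=0$ whenever $(EE^T-BB^T)_{ij}>0$, and irreducibility would give $y=0$. Therefore $y>0$.

With $X=\diag(x_i/y_i)$, identity \eqref{eq:My} gives $M_{\gamma_0}(X)y=0$. Thus $M_{\gamma_0}(X)\preceq0$ by Lemma~\ref{lem:pf}. For every vector $r$ and every $\xi\ge0$, we have $|r_+|^2\ge2r^T\xi-|\xi|^2$. Consequently, for $\eta\ge0$,
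\[
J(\eta)\ge-2\eta^TAX\eta-|X\eta|^2+|B^T\eta|^2\ge\gamma_0^{-2}|E^T\eta|^2.
\]
By \eqref{eq:gplus}, $\gamma_+\le\gamma_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gain}]
We have $y=-A^{-T}\bar x>0$. The gain is the one constructed in the proof of (iv)$\Rightarrow$(vi) in Theorem~\ref{thm:net}, now with $\delta=0$ and $\xi=\bar x>0$. In particular, $A_F$ is Metzler. Both relations in \eqref{eq:test} hold with equality for $\gamma=\lambda^{-1/2}$. The second gives $A_F^Ty=-(I+F^TF)\bar x<0$, so $A_F$ is Hurwitz. By Lemma~\ref{lem:test}(b) and \eqref{eq:gzero},
\[
\gamma_*\le\|G_F\|_\infty\le\lambda^{-1/2}\le\gamma_0\le\gamma_*.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Since $A\xi<0$ for some $\xi>0$, the denominator in $\kappa(A)$ does not vanish. The inner minimum is attained at $s=(y^TAy)_+/|y|^2$, so the quotient is continuous and the maximum exists. Also $\kappa(A)\ge1$, because $(sy-A^Ty)_+\ge(-A^Ty)_+$.

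\underline{Upper bound.} Fix $B$ and $\gamma>\gamma_*$, and take $X\succ0$ with $M_\gamma(X)\prec0$. For nonzero $y\ge0$ and $s\ge0$, we have $s\,y^TXy\ge0$. Hence
\begin{align*}
\gamma^{-2}|E^Ty|^2&\le|B^Ty|^2+2(sy-A^Ty)^TXy-|Xy|^2\\
&\le|B^Ty|^2+|(sI-A^T)y|^2.
\end{align*}
Minimizing over $s$ gives $\gamma^{-2}|E^Ty|^2\le\kappa(A)^2J(y)$. By \eqref{eq:gplus}, $\gamma_+\le\kappa(A)\gamma$. Now let $\gamma\downarrow\gamma_*$.

\underline{Lower bound.} Fix $y>0$. For $t>0$, let $B_t$ have the $n-1$ columns $t(e_i/y_i-e_{i+1}/y_{i+1})$, where $e_i$ are the standard basis vectors. This defines a flow network, and $\ker B_t^T$ is spanned by $y$. By \eqref{eq:gplus},
\begin{equation} \label{eq:lowplus}
\gamma_+\ge\frac{|E^Ty|}{|(-A^Ty)_+|}>0\qquad\text{for every }t>0.
\end{equation}
Let $s$ attain the inner minimum, and put $\xi=(sI-A^T)y\ne0$. Then $y^T\xi\ge0$ and $s\,y^T\xi=0$, so $2y^TA\xi+|\xi|^2=-|\xi|^2$.

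Let $\gamma>|E^Ty|/|\xi|$. For small $\varepsilon>0$, the vector $\zeta=\xi+\varepsilon y$ satisfies
\[
y^T\zeta>0,\qquad 2y^TA\zeta+|\zeta|^2+\gamma^{-2}|E^Ty|^2<0.
\]
The matrix
\[
X=\frac{\zeta\zeta^T}{y^T\zeta}+I-\frac{yy^T}{|y|^2}
\]
is positive definite and has $Xy=\zeta$. Thus the quadratic form of $AX+XA^T+X^2+\gamma^{-2}EE^T$ is negative definite on $\ker B_1^T$. By Finsler's lemma \cite{boyd}, subtracting $t^2B_1B_1^T$ makes it negative definite on $\R^n$ for large $t$. Lemma~\ref{lem:ric} then gives $\gamma_*<\gamma$ for $B=B_t$. Together with \eqref{eq:lowplus}, this shows that
\[
\sup_B\frac{\gamma_+}{\gamma_*}\ge\frac{|\xi|}{|(-A^Ty)_+|}.
\]
By continuity, the supremum of the right-hand side over $y>0$ is $\kappa(A)$.

\underline{Part (a).} If $A$ is diagonal, then $-A^Ty\ge0$ for $y\ge0$, and $s=0$ gives $\kappa(A)\le1$. In general, the quotient at $y=e_j$ equals $(\sum_kA_{jk}^2)^{1/2}/|A_{jj}|$. This exceeds one if row $j$ has a nonzero off-diagonal entry.

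\underline{Part (b).} Let $y\ge0$, and write $r=-A^Ty=r_+-r_-$. The assumption gives $\one^Tr\ge0$. If $r_-\ne0$, then $r_+$ has at most $n-1$ nonzero entries, so
\[
|r_-|\le\one^Tr_-\le\one^Tr_+\le\sqrt{n-1}\,|r_+|.
\]
Hence $|r|^2\le n|r_+|^2$ in all cases, and $s=0$ gives $\kappa(A)\le\sqrt n$.

For sharpness, take $A=\one\one^T-(n+\varepsilon)I$ and $y=\one-e_1$. Then $-A^Ty=(1-n,1+\varepsilon,\dots,1+\varepsilon)$, and the inner minimum is attained at $s=0$. The squared quotient is $1+(n-1)/(1+\varepsilon)^2$, which tends to $n$ as $\varepsilon\downarrow0$.
\end{proof}

\section{Conclusions} \label{sec:concl}
The static gain property on self-dual cones has a counterpart in synthesis. Under the assumptions of Theorem~\ref{thm:cone}(a), a steady-state problem determines the best gain over all admissible inputs, and static linear feedback approaches it. For positively stabilizable flow networks, the same holds when the only requirement is that the levels stay nonnegative. Once that requirement is accepted, restricting each actuator to one local measurement costs nothing further. For stable networks, Theorems~\ref{thm:free} and~\ref{thm:price} say exactly when the requirement itself is free, and how much it can cost.

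Our results concern noise-free state measurements, and the optimal values are in general infima that need not be attained by a finite gain. We have not addressed output feedback.

\begin{thebibliography}{99}

\bibitem{bpr} C. Bergeling, R. Pates and A. Rantzer. On closed-form H-infinity optimal control and large-scale systems. arXiv:1903.06444, 2019.

\bibitem{bp} A. Berman and R. J. Plemmons. \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.

\bibitem{boyd} S. Boyd, L. El Ghaoui, E. Feron and V. Balakrishnan. \emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, 1994.

\bibitem{briat} C. Briat. Robust stability and stabilization of uncertain linear positive systems via integral linear constraints: $L_1$-gain and $L_\infty$-gain characterization. \emph{Int. J. Robust Nonlinear Control} 23, 2013.

\bibitem{kpr} P. P. Khargonekar, I. R. Petersen and M. A. Rotea. $H_\infty$-optimal control with state-feedback. \emph{IEEE Trans. Automat. Control} 33, 1988.

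\bibitem{lr} C. Lidstr\"om and A. Rantzer. Optimal distributed H-infinity state feedback for systems with symmetric and Hurwitz state matrix. arXiv:1510.00070, 2015.

\bibitem{manne} A. S. Manne. Linear programming and sequential decisions. \emph{Management Science} 6, 1960.

\bibitem{pr} R. Pates and A. Rantzer. Optimal control on positive cones. arXiv:2407.18774, 2024.

\bibitem{rantzer} A. Rantzer. Scalable control of positive systems. \emph{European J. Control} 24, 2015.

\bibitem{rlp} A. Rantzer, C. Lidstr\"om and R. Pates. Structure preserving H-infinity optimal PI control. arXiv:1612.07824, 2016.

\bibitem{rock} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{st} H. Schneider and B.-S. Tam. Matrices leaving a cone invariant. In \emph{Handbook of Linear Algebra}, Chapman \& Hall/CRC, 2006.

\bibitem{sv} H. Schneider and M. Vidyasagar. Cross-positive matrices. \emph{SIAM J. Numer. Anal.} 7, 1970.

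\bibitem{shen} J. Shen and J. Lam. Some extensions on the bounded real lemma for positive systems. \emph{IEEE Trans. Automat. Control} 62, 2017.

\bibitem{tanaka} T. Tanaka and C. Langbort. The bounded real lemma for internally positive systems and H-infinity structured static state feedback. \emph{IEEE Trans. Automat. Control} 56, 2011.

\bibitem{tlu} T. Tanaka, C. Langbort and V. Ugrinovskii. DC-dominant property of cone-preserving transfer functions. \emph{Systems \& Control Letters} 62, 2013.

\bibitem{vladu} E. Vladu. Stability and performance analysis on self-dual cones. arXiv:2411.12100, 2024.

\bibitem{vr} E. Vladu and A. Rantzer. On decentralized H-infinity optimal positive systems. \emph{IEEE Control Systems Letters}, 2022.

\end{thebibliography}

\end{document}
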